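# Few Sensitivity Sign Patterns: Reducing the Exponent of Exact Inference in Randomly Perturbed Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference in a credal network amounts to a search through exponentially many Bayesian networks. The search disappears when the signs of all parameter effects are known in advance, but this happens only for special graphs and queries. We show that, for any graph and query, a typical small box of parameter values contains few *patterns* of such signs, and we turn this into an algorithm. Suppose that the imprecise local credal sets belong to $n$ variables and are polytopes with $k$ coordinates and $K$ edges in total. Let the coordinates be shifted by independent unimodal noise, and let $\delta\le 1/n$ bound the average width of the sets relative to that noise. Then $\exp(O((k+K)(n\delta)^{1/3}))$ Bayesian network propagations yield the exact lower or upper probability, with probability at least $0.99$. For intervals, the usual $2^k$ thus becomes $2^{o(k)}$ whenever $n\delta\to0$, however large the probability tables are. The algorithm evaluates sensitivities outside the credal sets. Table-wise local search from uniformly random points inside them can need $2^{\Omega(k)}$ restarts, with a constant independent of $\delta$. Under the randomised gap exponential time hypothesis, time $2^{\Omega(k\delta^2)}$ is necessary already for $n=2$.

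## 1 INTRODUCTION

A Bayesian network specifies one local distribution for each variable and each configuration of its parents. A *credal network* [9] allows each of these distributions to range over a convex set, and so represents many Bayesian networks at once. Inference consists of finding the least and the greatest value that a probability of interest takes in these networks.

This problem is $\mathrm{NP}^{\mathrm{PP}}$-complete in general [7] and NP-hard even in trees with ternary variables [17]. It can be solved efficiently in binary polytrees [12], and approximated when treewidth and cardinalities are bounded [18]. A single imprecise probability table is also easy to handle [8], but two tables already suffice for hardness. In practice one therefore uses local search, such as the table-wise linear programming method of [2], or enumerates extreme points. With $k$ interval-valued parameters, enumeration takes $2^k$ propagations.

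Bolt, De Bock and Renooij [5] used sensitivity functions to reduce this exponent. They identified parameters whose effect on the output has a sign that can be read off the graph, and replaced the corresponding credal sets by single distributions. Further classes of such parameters were given in [6]. For most parameters of unobserved variables, however, the sign depends on the numbers, and it may change within the credal network.

In this paper we allow the signs to change, and count their joint patterns instead. We prove that a typical small box in parameter space contains only a vanishing power of the conceivable number of patterns. We then show that the pattern at the optimum can be found by sampling. The resulting algorithm rounds the credal sets outwards, draws a point from the enlarged region, and evaluates the extreme network suggested by the sensitivities at that point.

Our guarantee is for randomly placed credal sets, in the manner of smoothed analysis [21]. The graph, the query, the precise parameters and the shapes of the credal sets are arbitrary. The bound improves on enumeration once $n\delta$ is below a small constant, where $n$ is the number of imprecise *variables* and $\delta$ is the relative width. For intervals, this condition does not involve $k$, which may be exponentially larger than $n$. In this regime the problem can remain exponentially hard, and we prove that its exponent is nevertheless an arbitrarily small fraction of $k$.

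Several ingredients have precedents. Optimisation by listing the sign patterns of edge directions is due to Onn and Rothblum [19]. Their method, like the smoothed analysis of Kelner and Nikolova [13], is efficient for objectives of low rank, which we do not assume. Counting grid boxes through lower-dimensional sections follows the method of Vitushkin and Yomdin [24]; see also [3]. Our argument that the optimum is spread out resembles the injection in Ta-Shma's proof of the isolation lemma [22].

Section 2 fixes notation. Section 3 bounds the number of sign patterns of sensitivity functions. Section 4 presents the algorithm, its analysis and the two lower bounds. Section 5 concludes and lists what remains open.

## 2 NOTATION

We consider a network over finite-valued variables and a probability of interest $\Pr(\mathbf h\mid\mathbf e)$, where $\mathbf h$ and $\mathbf e$ are joint assignments to disjoint sets of variables. The evidence $\mathbf e$ may be empty.

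Some local distributions $\Pr(V\mid\boldsymbol\pi)$ are allowed to vary, and the others are fixed. We call the varying ones *rows* and index them by $i$. The rows belong to the tables of $n\ge1$ variables. A row with $r$ values is described by $r-1$ of its probabilities, its *coordinates*. Together the coordinates form a vector $x=(x_1,\dots,x_k)$, and $x^i$ denotes the part of $x$ that belongs to row $i$.

We write $\mathbb P$ and $\mathbb E$ for probability and expectation over random instances and random choices of an algorithm, reserving $\Pr$ for the distribution represented by a network. The number of connected components of a set $S$ is $b_0(S)$. It is finite for semialgebraic sets, the only ones to which we apply it.

## 3 SIGN PATTERNS OF SENSITIVITY FUNCTIONS

We first recall the form of sensitivity functions. We then count the sign patterns of their derivatives.

### 3.1 Bayesian network preliminaries

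The sensitivity function of the probability of interest [14] is
$$f(x)=\frac{N(x)}{D(x)},\qquad N(x)=\Pr(\mathbf h,\mathbf e),\quad D(x)=\Pr(\mathbf e).$$
The probability of a full assignment contains one factor from each table. Hence $N$ and $D$ are affine in each row and have total degree at most $n$. We regard them as polynomials on all of $\mathbb R^k$.

By a *propagation* we mean the evaluation of $N$, $D$ and all their first partial derivatives at one point. Up to a constant factor, this costs one Bayesian network inference on the given graph [10]. The computation uses only sums and products, so the point need not consist of probabilities.

For row $i$, define the vector of polynomials
$$g^i=D\,\nabla_iN-N\,\nabla_iD,$$
where $\nabla_i$ is the gradient with respect to $x^i$. Its entries have degree at most $2n$. They determine the qualitative effect of any change to the row.

**Proposition 1** *Let $x'$ be obtained from $x$ by replacing $x^i$ with $u$, and let $D(x),D(x')>0$. Then*
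$$f(x')-f(x)=\frac{\langle g^i(x),\,u-x^i\rangle}{D(x)D(x')}.$$

**Proof.** Since $N$ is affine in row $i$, we have $N(x')=N(x)+\langle\nabla_iN(x),u-x^i\rangle$, and likewise for $D$. Substituting into $N(x')D(x)-N(x)D(x')$ gives the numerator. $\square$

### 3.2 Counting sign patterns

Fix $K$ *directions*, each consisting of a row $i$ and a vector $d$ in the coordinates of that row. The *sign pattern* $\tau(x)\in\{-,0,+\}^K$ lists the signs of the $K$ polynomials $\langle g^i(x),d\rangle$.

A single small box can contain exponentially many patterns. We will show that this cannot happen at the full exponential rate in many boxes of a grid. We use the following result of Basu, Pollack and Roy [4]. For $K$ polynomials of degree at most $d_0$ on $\mathbb R^r$, with $r,d_0\ge1$, the sets on which the sign pattern is constant have, in total, at most
$$\sum_{l=0}^{r}\binom Kl4^l\,d_0(2d_0-1)^{r-1}\tag{1}$$
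connected components. We also need to know how cutting a set affects its components.

**Lemma 1** *Let $S$ be semialgebraic, and let $H$ be a hyperplane with closed half-spaces $H^+$ and $H^-$. Then*
$$b_0(S\cap H^+)+b_0(S\cap H^-)\le b_0(S)+b_0(S\cap H).$$

**Proof.** Form a multigraph whose nodes are the components of $S\cap H^+$ and those of $S\cap H^-$. For each component of $S\cap H$, add an edge between the two nodes that contain it.

Every node is closed in $S$, and two distinct nodes that intersect are joined by an edge. The unions of the nodes in the different components of the multigraph therefore partition $S$ into finitely many non-empty, relatively closed sets. So the multigraph has at most $b_0(S)$ components. Its number of nodes is at most its number of components plus its number of edges. $\square$

**Theorem 1** *Cut $\mathbb R^k$ by $m_j$ hyperplanes perpendicular to coordinate $j$, for each $j$, into closed and possibly unbounded boxes. For every $0<\zeta\le1$, the number of pairs consisting of a box and a sign pattern attained in it is at most*
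$$(1+4\zeta)^K\prod_{j=1}^k\Bigl(m_j+\frac{4n}{\zeta}\Bigr).$$

**Proof.** Let $S$ be semialgebraic. Applying Lemma 1 to parallel hyperplanes in turn gives
$$\sum_{\text{slabs }B}b_0(S\cap B)\le b_0(S)+\sum_{\text{hyperplanes }H}b_0(S\cap H).$$
Call a *flat* any affine subspace obtained by leaving each coordinate $j$ free or fixing it at one of its $m_j$ cut values. Using the last inequality for one coordinate after another, we obtain
$$\sum_{\text{boxes }Q}b_0(S\cap Q)\le\sum_{\text{flats }F}b_0(S\cap F).\tag{2}$$

Let $S_\tau$ be the set of points with pattern $\tau$. On a flat $F$ of dimension $r\ge1$, the bound (1) with $d_0=2n$ yields
$$\sum_\tau b_0(S_\tau\cap F)\le(4n)^r\sum_{l=0}^r\binom Kl4^l\le\Bigl(\frac{4n}{\zeta}\Bigr)^r(1+4\zeta)^K.$$
The second inequality holds because $\zeta^{l-r}\ge1$ for $l\le r$. The resulting bound is also valid for $r=0$.

Each pair to be counted contributes at least one to $\sum_\tau\sum_Qb_0(S_\tau\cap Q)$. We apply (2) to every $S_\tau$ and use
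$$\sum_F(4n/\zeta)^{\dim F}=\prod_j(m_j+4n/\zeta).\qquad\square$$

For example, let all rows be binary, with one direction each, and divide every axis into $m\ge n$ parts. Taking $\zeta=\sqrt{n/m}$ shows that a box contains on average at most $\exp(8k\sqrt{n/m})$ patterns. This holds irrespective of the graph, the query and the fixed parameters.

## 4 AN APPLICATION TO CREDAL NETWORKS

Having few patterns does not by itself give an algorithm, since the pattern that we need might occupy a tiny part of its box. We will show that, for randomly placed credal sets, this is unlikely.

### 4.1 Credal network preliminaries

In a credal network, each row $x^i$ ranges independently over a local credal set $\mathcal M_i$. We assume that these are polytopes, given by their extreme points, and that $D>0$ on $\mathcal M=\prod_i\mathcal M_i$. The lower probability is
$$\underline{\Pr}(\mathbf h\mid\mathbf e)=\min_{x\in\mathcal M}f(x).$$
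This is the usual inference under strong, or complete, independence. The minimum is attained at an *extreme network*, in which every row is an extreme point of its credal set [12].

We treat only lower probabilities. Replacing $N$ by $-N$, or by $\sum_{\mathbf h}\varphi(\mathbf h)\Pr(\mathbf h,\mathbf e)$, gives upper probabilities and expectations of any function $\varphi$, with the same proofs.

From now on, the directions of Section 3.2 are those of the edges of the polytopes $\mathcal M_i$, and $K$ is the total number of edges.

**Definition 1 (Selected network)** *For $y\in\mathbb R^k$, the network $\mathrm{sel}(y)$ has as its row $i$ the lexicographically first extreme point of $\mathcal M_i$ that minimises $u\mapsto\langle g^i(y),u\rangle$.*

An extreme point minimises a linear function over a polytope exactly when no incident edge leads downhill. Hence $\mathrm{sel}(y)$ depends on $y$ only through $\tau(y)$.

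**Proposition 2** *There is an extreme network $x^*$ with $f(x^*)=\underline{\Pr}(\mathbf h\mid\mathbf e)$ and $\mathrm{sel}(x^*)=x^*$.*

**Proof.** Number the extreme points of each credal set lexicographically. Among the optimal extreme networks, let $x^*$ have the least sum of numbers.

By Proposition 1, row $i$ of $x^*$ minimises $\langle g^i(x^*),\cdot\rangle$ over $\mathcal M_i$. By the same proposition, replacing it with another minimiser leaves $f$ unchanged. It must therefore be the first minimiser. $\square$

It thus suffices to find any point that has the same sign pattern as $x^*$.

We next describe the random model. Each coordinate is specified to some finite precision, which may be arbitrarily fine and may differ between coordinates. We use this precision as the unit of the coordinate. The rescaling does not affect any of the results above.

**Definition 2 (Randomly perturbed credal network)** *Fix polytopes $P_i$ with integer extreme points. Let the positive integer $w_j$ bound the width, in coordinate $j$, of the polytope concerned. Let $z_1,\dots,z_k$ be independent integer-valued random variables with unimodal mass functions, and put*
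$$\mathcal M_i=P_i+z^i.$$
*We require every realisation to be a credal network with $D>0$ on $\mathcal M$. The relative width of coordinate $j$ is*
$$\delta_j=w_j\max_a\mathbb P(z_j=a).$$

If $z_j$ is uniform, then $\delta_j$ is the width $w_j$ divided by the number of possible positions. The polynomials $N$ and $D$ and the edge directions do not depend on $z$. Hence neither does the function $\tau$.

### 4.2 Reducing the exponent

Let $\delta$ be a known upper bound on the average of the $\delta_j$, with $n\delta\le1$. Put
$$\omega=(n\delta)^{1/3},\qquad L_j=\lceil w_j/\omega\rceil,$$
so that $w_j\le L_j\le2w_j/\omega$. Divide the integers of coordinate $j$ into the *blocks* $\{aL_j,\dots,aL_j+L_j-1\}$, $a\in\mathbb Z$.

Let $b_j$ be the least value of coordinate $j$ on $\mathcal M$. The set $\{b_j,\dots,b_j+w_j\}$ meets one or two blocks. We call their union the *window* of coordinate $j$.

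A *trial* consists of three steps:

1. Draw each $y_j$ independently and uniformly from its window.
2. Compute $\mathrm{sel}(y)$.
3. Evaluate $f(\mathrm{sel}(y))$.

A trial takes two propagations and a scan of the extreme points. The algorithm performs independent trials and returns the least value found. That value is always attained in the credal network.

**Theorem 2** *Consider a randomly perturbed credal network, with any graph and any probability of interest. Suppose that $n\delta\le1$, and let $0<\eta<1/2$. After*
$$\Bigl\lceil\eta^{-3}\exp\bigl((14k+4K)(n\delta)^{1/3}\bigr)\Bigr\rceil$$
*trials, the algorithm returns $\underline{\Pr}(\mathbf h\mid\mathbf e)$ exactly, with probability at least $1-2\eta$ over the perturbation and the trials.*

**Proof.** For each $z$, fix an optimum $x^*=x^*(z)$ as in Proposition 2. Call a product of blocks a *cell*. Call a non-empty set consisting of all integer points of a cell that have a given sign pattern a *class*.

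Let $\lambda$ be the fraction of its cell occupied by the class of $x^*$. Let $T$ be the number of windows that contain two blocks. The point $y$ is uniform on a union of $2^T$ cells, one of which contains $x^*$. If $y$ falls in the class of $x^*$, then $\mathrm{sel}(y)=\mathrm{sel}(x^*)=x^*$. Given $z$, a trial therefore finds the optimum with probability
$$q\ge\lambda\,2^{-T}.\tag{3}$$
We will bound $\mathbb E[1/\lambda]$ and $\mathbb E[2^T]$.

*The optimum determines the perturbation.* Translating a polytope changes neither its lexicographic order nor which extreme points minimise a given linear function. Hence
$$\mathrm{sel}(y)=u(y)+z,$$
where $u(y)$ is the network that $y$ selects from the polytopes $P_i$. The function $u$ does not depend on $z$. Since $\mathrm{sel}(x^*)=x^*$, we have $z=x^*-u(x^*)$. So the map $z\mapsto x^*(z)$ is injective.

*Reduction to uniform noise.* Let $p_j$ be the mass function of $z_j$. For $0<t<\max p_j$, the set $\{a:p_j(a)>t\}$ is an interval of integers; let $s_j(t)$ be its size. We can generate $z_j$ by drawing $t$ with density $s_j(t)$ and then drawing uniformly from this interval. The sizes $s_j$ obtained in this way are independent, and $\mathbb E[1/s_j]=\max p_j$. Thus
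$$\mathbb E[w_j/s_j]=\delta_j.\tag{4}$$
We condition on the intervals and write $\mathbb P'$ and $\mathbb E'$ for conditional probability and expectation. The vector $z$ is now uniform on $\prod_js_j$ points. By injectivity,
$$\mathbb P'(x^*=x)\le\prod_j\frac1{s_j}\qquad\text{for every }x.\tag{5}$$

*The class of the optimum is large.* Coordinate $j$ of $x^*$ lies in a fixed set of $s_j+w_j$ consecutive integers. As $w_j\le L_j$, this set meets at most $s_j/L_j+3$ blocks. Separate these blocks by $m_j\le s_j/L_j+2$ cuts.

Let $\mathcal C$ be the collection of classes in the cells formed from these blocks. Different cells lie in different boxes, so Theorem 1 bounds $|\mathcal C|$. By (5), and with $\zeta=\omega$,
$$\begin{aligned}
\mathbb E'[1/\lambda]&=\sum_{C\in\mathcal C}\mathbb P'(x^*\in C)\,\frac{\prod_jL_j}{|C|}\ \le\ |\mathcal C|\prod_j\frac{L_j}{s_j}\\
&\le(1+4\omega)^K\prod_j\Bigl(1+\frac{L_j}{s_j}\Bigl(2+\frac{4n}{\omega}\Bigr)\Bigr)\\
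&\le e^{4K\omega}\prod_j\Bigl(1+\frac{12n}{\omega^2}\,\frac{w_j}{s_j}\Bigr).
\end{aligned}$$
The last step uses $L_j\le2w_j/\omega$ and $2\le2n/\omega$. We average over the intervals, using independence and (4). Since $n\sum_j\delta_j\le k\omega^3$, this gives
$$\mathbb E[1/\lambda]\le\exp\bigl((12k+4K)\omega\bigr).\tag{6}$$

*Few windows are doubled.* Window $j$ has two blocks exactly when $b_j$ has one of $w_j$ specific residues modulo $L_j$. Under $\mathbb P'$, the value $b_j$ is uniform on $s_j$ consecutive integers. The conditional probability of two blocks is therefore at most
$$\frac{w_j\lceil s_j/L_j\rceil}{s_j}\le\omega+\frac{w_j}{s_j}.$$
The windows are independent and $\delta\le\omega$. Hence, by (4),
$$\mathbb E[2^T]\le\prod_j(1+\omega+\delta_j)\le e^{2k\omega}.\tag{7}$$

*Conclusion.* Put $\Lambda=\exp((14k+4K)\omega)$. From (3), (6), (7) and the Cauchy–Schwarz inequality, we obtain $\mathbb E[q^{-1/2}]\le\Lambda^{1/2}$. By Markov's inequality, $q\ge\eta^2/\Lambda$ except with probability $\eta$. For such $q$, the probability that $\eta^{-3}\Lambda$ or more trials all fail is at most $e^{-1/\eta}\le\eta$. $\square$

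The preprocessing of [5] can be applied first. Each distribution that it substitutes depends only on its own credal set, so we may condition on the shifts of those sets. The quantities $k$, $K$, $n$ and $\delta$ then refer to the remaining rows.

### 4.3 Special cases

For binary variables, every credal set is an interval and $K=k$. Theorem 2 then replaces $2^k$ by
$$O\bigl(\exp(18k(n\delta)^{1/3})\bigr)$$
for any fixed error probability. The base of this exponential tends to $1$ as $n\delta\to0$. We give three settings to which the theorem applies, provided that $\Pr(\mathbf e)$ stays positive.

*Elicitation on a scale.* Suppose that each imprecise parameter is known to lie in $[z/m,(z+1)/m]$, where the values $z$ are independent and uniform on $\{0,\dots,m-1\}$. Then $\delta=1/m$. We call this the *$m$-step model*.

*Learning from separate samples.* Suppose that each binary row is learned from its own $t$ independent observations by the imprecise Dirichlet model [23], with integer prior strength $s$. Its interval is $[z/(t+s),(z+s)/(t+s)]$, where $z$ is binomial. If the true parameters are bounded away from $0$ and $1$, then $\delta=O(s/\sqrt t)$. The exponent is thus $o(k)$ as soon as $t/(sn)^2\to\infty$. This requirement on $t$ does not depend on the number of rows.

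*Contamination models.* An $\epsilon$-contamination set on $r$ values is a simplex with $r-1$ coordinates and $r(r-1)/2$ edges, so $K=O(k)$ when $r$ is bounded. If such sets are shifted uniformly over a range $\sigma$ in every coordinate, then $\delta\le\epsilon/\sigma$.

### 4.4 Lower bounds

We now show that ordinary restarts do not achieve the bound of Theorem 2, and that some exponential cost is unavoidable. Both results use the graph
$$R\to U\to X,\qquad R\to U'\to Y,\qquad R,X,Y\to H,$$
without evidence. Only $X$ and $Y$ are imprecise. They take values in $\{-1,1\}$, and their rows follow the $m$-step model with $m\ge2$.

Let $\mathcal T$ be a set of pairs $(a,b)$, and let $M$ be a positive integer. The root $R$ is uniform on the tuples $(a,b,l,l')$ with $(a,b)\in\mathcal T$ and $1\le l,l'\le M$. We set $U=(a,l)$ and $U'=(b,l')$ deterministically, and
$$\Pr(h\mid R,X,Y)=\psi_{ab}(X,Y),$$
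where $\psi_{ab}$ is affine in each argument.

Let $A_a$ be the average over $l$ of the expectation of $X$ given $U=(a,l)$. Define $B_b$ from $Y$ in the same way. Since $X$ and $Y$ are independent given $R$,
$$\Pr(h)=\frac1{|\mathcal T|}\sum_{(a,b)\in\mathcal T}\psi_{ab}(A_a,B_b).\tag{8}$$

In each row, the expectation ranges over $[c-1/m,\,c+1/m]$. The centres $c$ are independent, have mean zero and lie in $[-1,1]$. Consequently
$$mA_a=\alpha_a+\sigma_a,\qquad mB_b=\beta_b+\sigma'_b.\tag{9}$$
Here each $\sigma_a$ and $\sigma'_b$ can be chosen freely in $[-1,1]$, and each $\alpha_a$ and $\beta_b$ is $m$ times an average of $M$ centres.

By *table-wise local search* we mean any sequence of steps that replace the table of $X$, of $Y$, or of both, by the best table given the current value of the other. This includes the updates of [2] and repeated application of $\mathrm{sel}$.

**Proposition 3** *For every $m\ge2$ and every $k=4M$, there is a network of the above form for which the following holds with probability at least $1-8e^{-k/(7200m^2)}$ over the credal sets. Table-wise local search, started at a uniformly random point or extreme network of $\mathcal M$, reaches the lower probability with probability at most $4e^{-k/45}$.*

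**Proof.** Take $\mathcal T=\{1,2\}^2$ and
$$\psi_{ab}(X,Y)=\frac12-\frac1{10}\Bigl(\frac{X+Y}{m}+3(-1)^{a+b}XY\Bigr).$$
Put $p=m(A_1+A_2)/2$ and $v=m(A_1-A_2)/2$, and define $p'$ and $v'$ likewise from $B_1,B_2$. By (8), minimising $\Pr(h)$ amounts to maximising
$$G=p+p'+3vv'.$$
By Hoeffding's inequality, the four numbers $\alpha_a,\beta_b$ are all at most $1/30$ in absolute value with the stated probability. Assume that they are.

If $|v'|<1/3$, then $G$ is strictly increasing in both $A_1$ and $A_2$. The best table for $X$ then has $\sigma_1=\sigma_2=1$, which gives $|v|\le1/30$. The same holds with $X$ and $Y$ interchanged. So the search never leaves the region $|v|,|v'|<1/3$.

In this region, $G\le 62/30+1/3=2.4$. In contrast, the choice $\sigma_1=\sigma'_1=1$ and $\sigma_2=\sigma'_2=-1$ gives
$$G\ge3(29/30)^2-2/30>2.7.$$
The region therefore contains no optimum.

At a random start, $(\sigma_1-\sigma_2)/2$ is an average of $2M$ independent symmetric variables in $[-1,1]$, and so is $(\sigma'_1-\sigma'_2)/2$. To start outside the region, one of these averages must be at least $0.3$ in absolute value. By Hoeffding's inequality, this has probability at most $4e^{-0.09M}\le4e^{-k/45}$. $\square$

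For a sufficiently large fixed $m$, the algorithm of Section 4.2 is thus exponentially faster on these networks than local search with uniform restarts.

Our last result assumes the randomised gap exponential time hypothesis [11, 16]. It states that, for some $\epsilon>0$, no randomised algorithm distinguishes in time $2^{\epsilon\nu}$ between satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses, and formulas of that size in which every assignment violates an $\epsilon$-fraction of the clauses.

By the linear-size reductions of [20], the hypothesis has the following consequence. For some $c_0,\eta_0>0$, no randomised algorithm with running time $O(2^{c_0E})$ estimates the maximum cut of a multigraph with $E$ edges to within $\eta_0E$, with success probability at least $3/5$.

**Theorem 3** *Assume the randomised gap exponential time hypothesis. There is a constant $c>0$ such that the following holds for every fixed $m\ge2$. No randomised algorithm whose running time is $2^{ck/m^2}$ times a polynomial in the input size computes $\underline{\Pr}(h)$, for every network of the above form, with probability at least $2/3$ over the $m$-step model and its own choices.*

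**Proof.** We use the bilinear encoding of cuts from [1]. Take a multigraph with $E$ edges and no loops or isolated vertices. Let $\mathcal T$ consist of the $2E$ pairs of a vertex $a$ and an incident edge $b$. Set $J_{ab}=1$ for one endpoint of $b$ and $J_{ab}=-1$ for the other, and let
$$\psi_{ab}(X,Y)=\tfrac12(1-J_{ab}XY).$$
Choose $M=C^2m^2$, for an integer constant $C\ge\max(1,45/\eta_0)$. Then $k\le3EC^2m^2$, and the network has size polynomial in $E$. Draw the intervals from the $m$-step model. By (8) and (9),
$$m^2\bigl(1-2\,\underline{\Pr}(h)\bigr)=\max_{\sigma,\sigma'}\frac1{2E}\sum_{(a,b)\in\mathcal T}J_{ab}(\alpha_a+\sigma_a)(\beta_b+\sigma'_b).\tag{10}$$

Suppose first that all $\alpha_a$ and $\beta_b$ vanish. The maximum is attained with all $\sigma_a\in\{-1,1\}$. Optimising $\sigma'_b$ then makes edge $b$ contribute $2$ to the sum if it is cut, and $0$ otherwise. So (10) equals the maximum cut divided by $E$.

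In general, (10) differs from this value by at most
$$\frac1{2E}\sum_{(a,b)\in\mathcal T}\bigl(|\alpha_a||\beta_b|+|\alpha_a|+|\beta_b|\bigr).$$
Each $\alpha_a$ and $\beta_b$ has second moment at most $m^2/M=1/C^2$. The expected difference is therefore at most $3/C\le\eta_0/15$, and the difference exceeds $\eta_0$ with probability at most $1/15$.

An algorithm as in the statement would thus estimate the maximum cut to within $\eta_0E$ with probability at least $2/3-1/15=3/5$. Its running time would be $2^{3cC^2E}$ times a polynomial in $E$. This is impossible for $c<c_0/(3C^2)$. $\square$

Propagation takes polynomial time on this fixed graph. For $n=2$ and large fixed $m$, Theorems 2 and 3 therefore place the exponent between $\Omega(k\delta^2)$ and $O(k\delta^{1/3})$.

The construction also shows why random placement is needed. With $M=1$ and all intervals centred at $1/2$, the numbers $\alpha_a$ and $\beta_b$ vanish. The same hypothesis then gives a worst-case bound of $2^{\Omega(k)}$, with a constant that does not depend on the width of the intervals.

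## 5 CONCLUSIONS AND FUTURE WORK

Signs of parameter effects can reduce the cost of credal inference even when none of them is known in advance. A typical small box contains few sign patterns, and the optimum of a randomly placed credal network rarely has a pattern that is scarce in its box. Together, these facts reduce the exponent of exact inference from $k$ to $O(k(n\delta)^{1/3})$ for interval parameters with $n\delta\le1$, for every graph and query.

The result has three limitations. It concerns independently perturbed credal sets, so it does not cover the dependent counts that arise when all tables are learned from one joint sample. The algorithm returns an attained value, but no certificate that this value is optimal. Finally, we have not optimised the constants: for intervals, the stated bound beats $2^k$ only when $n\delta$ is below about $5\cdot10^{-5}$.

Two questions seem most important. The first is the true power of $\delta$ in the exponent, which for two imprecise tables lies between $1/3$ and $2$ under the stated hypothesis. The second is whether the dependence on $n$ can be removed, so that $\delta\to0$ alone gives subexponential inference. In our proof, $n$ enters only as the degree of the sensitivity function.

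## REFERENCES

[1] N. Alon, A. Naor. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing* 35(4), 787–803.

[2] A. Antonucci, C. P. de Campos, D. Huber, M. Zaffalon. 2015. Approximate credal network updating by linear programming with applications to decision making. *International Journal of Approximate Reasoning* 58, 25–38.

[3] I. Bárány, P. Frankl. 2020. Cells in the box and a hyperplane. arXiv:2004.12306.

[4] S. Basu, R. Pollack, M.-F. Roy. 2005. On the Betti numbers of sign conditions. *Proceedings of the American Mathematical Society* 133(4), 965–974.

[5] J. H. Bolt, J. De Bock, S. Renooij. 2016. Exploiting Bayesian network sensitivity functions for inference in credal networks. *Proceedings of ECAI 2016*.

[6] J. H. Bolt, S. Renooij. 2017. Structure-based categorisation of Bayesian network parameters. *Proceedings of ECSQARU 2017*.

[7] C. P. de Campos, F. G. Cozman. 2005. The inferential complexity of Bayesian and credal networks. *Proceedings of IJCAI 2005*.

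[8] H. Chan, A. Darwiche. 2004. Sensitivity analysis in Bayesian networks: from single to multiple parameters. *Proceedings of UAI 2004*.

[9] F. G. Cozman. 2000. Credal networks. *Artificial Intelligence* 120, 199–233.

[10] A. Darwiche. 2003. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50(3), 280–305.

[11] I. Dinur. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

[12] E. Fagiuoli, M. Zaffalon. 1998. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence* 106(1), 77–107.

[13] J. A. Kelner, E. Nikolova. 2007. On the hardness and smoothed complexity of quasi-concave minimization. *Proceedings of FOCS 2007*.

[14] U. Kjærulff, L. C. van der Gaag. 2000. Making sensitivity analysis computationally efficient. *Proceedings of UAI 2000*, 317–325.

[15] V. Faber, D. G. Harris. 2016. Tight bounds and conjectures for the isolation lemma. arXiv:1604.07035.

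[16] P. Manurangsi, P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. *Proceedings of ICALP 2017*.

[17] D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci. 2014. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research* 50, 603–637.

[18] D. D. Mauá, C. P. de Campos, M. Zaffalon. 2012. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning* 53(8), 1183–1199.

[19] S. Onn, U. G. Rothblum. 2004. Convex combinatorial optimization. *Discrete & Computational Geometry* 32, 549–566.

[20] C. H. Papadimitriou, M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43(3), 425–440.

[21] D. A. Spielman, S.-H. Teng. 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51(3), 385–463.

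[22] N. Ta-Shma. 2015. A simple proof of the isolation lemma. ECCC TR15-080. See also the exposition in [15].

[23] P. Walley. 1996. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society, Series B* 58, 3–57.

[24] Y. Yomdin, G. Comte. 2004. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
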